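# A Short NP-Completeness Proof for the Subproblem of Failure-Independent Path Protection

Claude

*Autonomous unpublished manuscript*

Column generation for failure-independent path protection requires a cheapest pair of disjoint paths, where the cost of the backup path depends on the primary path. Stidsen, Petersen, Spoorendonk, Zachariasen, and Rasmussen proved that the decision version of this subproblem is NP-complete, for single arc failures and for single link failures. Their result holds even when all costs are 0 or 1 and no arc has a cost for its own failure. We give a much shorter proof of the full result. The network is a chain of triangles, and the costs are the entries of the adjacency matrix of a graph with $m$ edges. Path pairs then correspond to cuts of that graph, and each pair costs $2m$ minus the size of its cut.

**Keywords:** failure-independent path protection; disjoint paths; NP-completeness; maximum cut

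## 1. INTRODUCTION

A communication network has to keep working when a cable is cut. In Failure Independent Path Protection (FIPP), each connection is given a primary path and one disjoint backup path, which takes over wherever the primary path breaks. Connections that cannot fail together may share backup capacity. The price of a backup path therefore depends on which primary path it protects.

Stidsen et al. [9] solve an LP model of FIPP by column generation, and call the pricing subproblem the Quadratic Cost Disjoint Path Problem (QCDPP). Their main theoretical result [9, Theorems 1 and 2] is that its decision version is NP-complete with 0/1 costs. The proof is a reduction from 3SAT. It uses a chain for the variables, a second chain with eight parallel arcs per clause, and two kinds of costs. It then shows that each path is forced into its intended chain, and finally splits the nodes and subdivides the arcs.

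The proof in this article needs none of these steps. We use a network that every path pair covers completely, so the backup path is simply the complement of the primary path. A path pair is then a partition into two parts, and a single cost rule makes the objective count the edges of a cut. The only outside result needed is the NP-completeness of unweighted maximum cut.

Section 2 defines the problem and reviews related work. Section 3 contains the whole proof. Section 4, which that proof does not use, treats the special case of cost bound zero, and Section 5 concludes.

## 2. THE QUADRATIC COST DISJOINT PATH PROBLEM

Let $G=(V,A)$ be a directed graph without loops or parallel arcs, with an origin $o$ and a destination $d$. Each failure situation $s\in S$ disables a set of arcs $F_s\subseteq A$. There are two variants.

- *Single arc failures.* Here $S=A$ and $F_f=\{f\}$.
- *Single link failures.* Here the arcs come in opposite pairs called links, $S$ is the set of links, and $F_l$ consists of the two arcs of $l$.

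A *path pair* $\pi=(p^{\rm pri},p^{\rm bac})$ consists of two simple paths from $o$ to $d$ such that no set $F_s$ meets both. Given non-negative integers $\beta_a^s$ for $a\in A$ and $s\in S$, its cost is

$$
c(\pi)=\sum_{a\in p^{\rm pri}}\ \sum_{s\in S}\beta_a^s\;+\sum_{a\in p^{\rm bac}}\ \sum_{s\in S:\,F_s\cap p^{\rm pri}\neq\emptyset}\beta_a^s. \tag{1}
$$

As in [9], the decision version omits the constant term of the reduced cost.

INSTANCE: A graph $G$, nodes $o$ and $d$, costs $\beta_a^s$, and an integer $C$.

QUESTION: Is there a path pair $\pi$ with $c(\pi)\le C$?

Both variants are in NP, since a path pair can be checked and (1) evaluated in polynomial time.

### 2.1. Related Approaches

The closest earlier work is the proof in [9]. Li et al. [5] and Xu et al. [10] proved hardness of disjoint path problems in which each path has its own linear cost. There the difficulty lies in routing the paths past each other, and the two-path problem of [5] is polynomially solvable in acyclic directed graphs. In our network the routing is trivial.

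Representing binary choices by a chain of two-way branches is a standard device. Rostami et al. [8] prove hardness for a single path with a quadratic cost. Lendl et al. [4] observe that bipartite quadratic 0/1 programming embeds in many problems with interaction costs.

To our recollection, Orlowski [6] used maximum cut to prove hardness of a different pricing problem, for restoration with stub release; see also the survey [7]. We have not compared that construction with ours, and we claim no priority for the use of cuts in pricing problems.

## 3. NP-HARDNESS OF QCDPP

Let $H$ be a simple undirected graph with vertices $1,\dots,n$ and $m$ edges. For $X\subseteq\{1,\dots,n\}$, let $\operatorname{cut}(X)$ be the number of edges with exactly one end in $X$. Given $H$ and an integer $K$, it is NP-complete to decide whether some $X$ has $\operatorname{cut}(X)\ge K$. This is SIMPLE MAX CUT [3], and we reduce it to both variants of QCDPP.

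### 3.1. Single Arc Failures

Let $G$ be the *chain of triangles* in Figure 1, with $o=v_0$ and $d=v_n$. For $i=1,\dots,n$, triangle $i$ consists of the direct arc $a_i=(v_{i-1},v_i)$ and a detour formed by the arcs $b_i=(v_{i-1},w_i)$ and $(w_i,v_i)$.

```
          w1          w2                 wn
      b1 /  \     b2 /  \            bn /  \
        /    \      /    \             /    \
 o = v0 ------- v1 ------- v2   ...   ------- vn = d
          a1          a2                 an
```

FIG. 1. The chain of triangles. All arcs point from left to right.

Set $C=2m-K$, and set

$$
\beta_{a_i}^{\,b_j}=1\quad\text{for each of the $2m$ ordered pairs $(i,j)$ of adjacent vertices of $H$.}
$$

All other costs are 0. The construction takes polynomial time.

A path from $o$ to $d$ takes either the direct arc or the detour in each triangle. Two such paths are disjoint exactly when they choose differently in every triangle. So there is one path pair $\pi_X$ for each set $X\subseteq\{1,\dots,n\}$, and there are no others. The primary path of $\pi_X$ uses $a_i$ for $i\in X$ and the detour for $i\notin X$, and the backup path does the opposite.

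Consider what a unit cost $\beta_{a_i}^{\,b_j}$ contributes to (1).

- If $i\in X$, then $a_i$ is on the primary path, and the contribution is 1.
- If $i\notin X$ and $j\notin X$, then $a_i$ is on the backup path and $b_j$ is on the primary path, and the contribution is 1.
- If $i\notin X$ and $j\in X$, then neither $a_i$ nor $b_j$ is on the primary path, and the contribution is 0.

The last case occurs for exactly one ordering of each edge in the cut, and for no other edge. Hence

$$
c(\pi_X)=2m-\operatorname{cut}(X). \tag{2}
$$

A path pair of cost at most $C$ therefore exists if and only if $H$ has a cut with at least $K$ edges. This proves the first theorem.

**Theorem 1.** *With single arc failures, the decision version of QCDPP is NP-complete. This holds even if all costs are 0 or 1, $\beta_a^a=0$ for every arc $a$, and the network is a chain of triangles.*

### 3.2. Single Link Failures

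Add the opposite of every arc of $G$. Whenever $i$ and $j$ are adjacent in $H$, give $a_i$ cost 1 for the failure of the link containing $b_j$. This link does not contain $a_i$. All other costs are 0, and again $C=2m-K$.

For $0<i<n$, the node $v_i$ separates the first $i$ triangles from the rest. A simple path from $o$ to $d$ thus visits $v_0,\dots,v_n$ in order and stays inside triangle $i$ between $v_{i-1}$ and $v_i$. There it must take the direct arc or the detour, so it uses none of the added arcs.

The path pairs are therefore the same as before, and a primary path meets the link of $b_j$ exactly when it uses $b_j$. Identity (2) is unchanged, and the second theorem follows.

**Theorem 2.** *With single link failures, the decision version of QCDPP is NP-complete. This holds even if all costs are 0 or 1, $\beta_a^l=0$ whenever arc $a$ belongs to link $l$, and the network is a chain of triangles with arcs in both directions.*

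Since the costs are 0 or 1, both variants are strongly NP-hard. Theorems 1 and 2 contain the two theorems of [9], and add the restriction on the network.

## 4. A FURTHER VARIATION: COST BOUND ZERO

The instances built in [9] have $C=0$, although this is not part of the theorems stated there. One chain and one cost rule also give this property, directly from 3SAT [2], if more than two routes are allowed between consecutive nodes $v_{i-1}$ and $v_i$. The idea of penalizing contradictory literals is taken from [9]. It also underlies the hardness of paths with forbidden pairs [1].

Given a formula, build a chain with one stage for each variable and one for each clause. A stage joins two consecutive chain nodes by internally disjoint routes.

- The stage of a variable $x$ has two routes of two arcs each, with first arcs $f_x$ and $f_{\bar x}$.
- The stage of a clause $q$ has a direct arc and, for each literal $t$ of $q$, a route of two arcs with first arc $a_{q,t}$.

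Give $a_{q,t}$ cost 1 for the failure of $f_{\bar t}$, and let all other costs be 0. For link failures, add the opposite arcs and use the link of $f_{\bar t}$ instead. As in Section 3.2, no simple path from $o$ to $d$ uses an added arc.

Suppose a path pair has cost 0. Call a literal $t$ true if the primary path uses $f_t$; this defines a truth assignment. Every arc $a_{q,t}$ would cost 1 on the primary path, so that path takes the direct arc of each clause $q$. The backup path must then use some $a_{q,t}$. Since this arc contributes 0, the primary path avoids $f_{\bar t}$, and so $t$ is true. Every clause is thus satisfied.

Conversely, take a satisfying assignment. In each variable stage, send the primary path along the route of the true literal and the backup path along the other route. In each clause stage, send the primary path along the direct arc and the backup path along the route of a true literal. This is a path pair of cost 0.

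**Proposition 1.** *In both failure variants, it is NP-complete to decide whether a network has a path pair of cost 0, even if all costs are 0 or 1 and $\beta_a^s=0$ whenever $a\in F_s$.*

## 5. CONCLUSION

The NP-completeness of QCDPP with 0/1 costs, for single arc failures and for single link failures, follows from the identity $c(\pi_X)=2m-\operatorname{cut}(X)$. The proof also shows where the difficulty lies. In a chain of triangles, all path pairs occupy the same set of arcs. It is already NP-hard to decide which of these arcs should be primary and which should be backup.
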